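# Bayesian nonparametric point estimation under a general prior: a critical moment and an exact risk bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayes estimators of the value at a point of a function in the Sobolev space $S_q$, under a fixed prior supported on $S_q$. Li and Zhao (Statist. Probab. Lett. 58 (2002) 23) proved that no Gaussian prior gives the minimax rate $n^{-r}$, $r=1-1/(2q)$, and asked whether some other prior does. We show that such priors exist, and that their Sobolev norm can have a finite moment of order $s$ if and only if $s\le 1/(2q)$. Above this critical moment the best rate is $(\log\log n/n)^r$. We find the exact constant and a prior that attains it. For Gaussian priors, the attainable rates are characterized by a series test.

*Keywords:* Point estimation; Posterior mean; Sobolev space; Minimax rate; Exact constant; Superefficiency

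## 1. Introduction

A Bayesian who believes that a regression function $f$ lies in a Sobolev space $S_q$ will want a prior that is supported on $S_q$ and does not change with the sample size $n$. This paper determines what that requirement costs when $f(x_0)$ is estimated under squared-error loss.

The minimax risk over a ball $S_q(B)$ has order $n^{-r}$, where $r=1-1/(2q)$. For estimation of the whole function, Zhao (2000) showed that Gaussian priors on $S_q$ miss the optimal rate and that a mixture attains it. Li and Zhao (2002, Theorem 3.2) proved the negative half of this for $f(x_0)$: under a Gaussian prior on $S_q$, the maximal risk multiplied by $n^r$ tends to infinity. They left the non-Gaussian case open.

Later work on this loss has mostly concerned particular priors. Gaussian priors reach the optimal rate if they are rougher than $S_q$ or are rescaled with $n$; see Knapik et al. (2011) and also Babenko and Belitser (2009). The sieve prior of Arbel et al. (2013) loses a power of $n$. Hoffmann et al. (2015) give a lower bound for arbitrary priors, but it concerns the decay of posterior tail mass and does not exclude the minimax rate. We know of no earlier answer to the question of Li and Zhao.

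The answer depends on the tail of the Sobolev norm under the prior. Theorem 3.1 constructs a prior with a finite moment of order $1/(2q)$ that attains the minimax rate on every ball. Theorem 3.2 extends the conclusion of Li and Zhao to every prior with a finite moment of any higher order, on every ball whose interior has positive prior mass. No independence or other structure is assumed.

We also determine the size of the loss. Consider the priors that have such a higher moment and have the origin in their support. Theorems 3.2 and 3.3 give

$$\min_{\Pi}\ \limsup_{n\to\infty}\Big(\frac{n}{\log\log n}\Big)^{r}\sup_{f\in S_q(B)}E_f\big(\hat T_n-f(x_0)\big)^2=C_qB^{1/(2q)},\qquad C_q=\frac{\pi}{\sin\frac{\pi}{2q}}\Big(\frac{2}{2q-1}\Big)^{r}, \tag{1}$$

where $\hat T_n$ is the Bayes estimator. One prior attains the minimum for all $B$. Theorem 3.4 identifies every monotone rate that a Gaussian prior can attain, and shows that even $(\log n/n)^r$ is out of reach for them.

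Several ideas come from earlier work. That superefficiency at one function inflates the maximal pointwise risk is due to Lepski (1990) and Brown and Low (1996); see also Cai and Low (2005). Our task is to show how much superefficiency a prior forces. Lemma 3.2 is a classical modulus calculation of Carlson type; compare Donoho and Low (1992) and Tsybakov (1998). Iterated logarithms arise from a similar summability constraint in time-uniform estimation (Duchi and Haque, 2024). Lemma 3.1 is a version of the all-or-nothing transition for nearly orthogonal signals (Niles-Weed and Zadik, 2020). The prior of Theorem 3.3 is related to the block spike-and-slab priors of Hoffmann et al. (2015).

## 2. Preliminaries

Like Li and Zhao, we work in the sequence form of the regression problem,

$$Y_i=\theta_i+n^{-1/2}\zeta_i,\qquad i\ge1,\qquad \zeta_i\ \text{i.i.d. } N(0,1).$$

Here $f=\sum\theta_i\varphi_i$, with $\varphi_1=1$, $\varphi_{2l}(x)=\sqrt2\cos(2\pi lx)$ and $\varphi_{2l+1}(x)=\sqrt2\sin(2\pi lx)$. Put $a_i=\varphi_i(x_0)$ and $L\theta=\sum a_i\theta_i=f(x_0)$. Let $|\cdot|$ be the Euclidean norm, and set

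$$|\theta|_q^2=\sum i^{2q}\theta_i^2,\qquad S_q=\{|\theta|_q<\infty\},\qquad S_q(B)=\{|\theta|_q^2\le B\}.$$

Throughout, $q>1/2$ and $\gamma=q-\frac12=qr$. The letter $C$ denotes constants that do not depend on $n$.

The law $P_\theta$ of $Y$ has density $\ell_n(\theta)=\exp(n\langle\theta,Y\rangle-n|\theta|^2/2)$ with respect to $P_0$. A prior is a Borel probability $\Pi$ on $S_q$. It may depend on $q$ and $x_0$, but not on $n$. The Bayes estimator $\hat T_n$ is the posterior mean of $L\theta$, and its maximal risk is

$$\mathcal R_n(\Pi,B)=\sup_{\theta\in S_q(B)}E_\theta(\hat T_n-L\theta)^2 .$$

We set $\mathcal R_n=\infty$ if the posterior mean does not exist. Let $B_0(\Pi)$ be the essential infimum of $|\theta|_q^2$ under $\Pi$. It is zero for centered Gaussian priors and for priors of full support.

For $j\ge0$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$. Since $a_{2l}^2+a_{2l+1}^2=2$, the vectors $e_j=2^{-j/2}(a_i1\{i\in I_j\})_{i}$ are orthonormal. They satisfy $|e_j|_q\le2^{q(j+1)}$. Write

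$$\beta_j=\langle\theta,e_j\rangle,\qquad b_j=2^{qj}\beta_j,\qquad X_j=\langle Y,e_j\rangle=\beta_j+n^{-1/2}Z_j .$$

The $Z_j$ are i.i.d. $N(0,1)$, and

$$L\theta=\sum_j2^{j/2}\beta_j=\sum_j2^{-\gamma j}b_j,\qquad \sum_jb_j^2\le|\theta|_q^2. \tag{2}$$

## 3. Main results

We begin with the existence question.

**Theorem 3.1.** *There is a prior $\Pi$ on $S_q$, with $B_0(\Pi)=0$ and $\int|L\theta|\,d\Pi<\infty$, such that $\mathcal R_n(\Pi,B)=O(n^{-r})$ for every $B$. It can be chosen to have either one of the following properties:*

(i) $\int|\theta|_q^{1/(2q)}d\Pi<\infty$;

(ii) $\int(L\theta)^2d\Pi<\infty$*, so that the Bayes risk is finite.*

We start from a Gaussian prior on $S_q$ and cancel its excess shrinkage by adding rare, tall spikes at $x_0$. The $k$th spike carries a marker that cannot be detected when $n\le k$ and is evident when $n>k$. The following lemma supplies the markers.

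**Lemma 3.1.** *Fix $k\ge1$. For every large integer $m$ there is a finite set $\mathcal F\subset\mathbb R^{m^9}$ of vectors of length $m$ with the following properties. Let $W$ be the average of $\ell_n(F)$ over $F\in\mathcal F$, and let $p\ge1$ be an integer. Under $P_0$:*

(a) *if $n\le k$, then $\min(W,e^m)\to1$ in $\mathcal L^p$ as $m\to\infty$;*

(b) *if $n>k$, then $E_0\min(W,e^m)^p\le\exp(pm-cnm^2)$, where $c>0$ depends only on $k$.*

**Proof.** Draw $N=\lceil\exp\{(k+\frac12)m^2/2\}\rceil$ vectors with independent symmetric coordinates $\pm m^{-7/2}$. By Hoeffding's inequality, two of them have inner product above $1/m$ with probability at most $e^{-m^3/2}$. Since $N^2e^{-m^3/2}\to0$, we can choose $\mathcal F$ of size $N$ with all pairwise inner products at most $1/m$.

For (b), take $\alpha=(k+\frac34)/(k+1)$. Then $\min(W,e^m)^p\le e^{pm}W^\alpha$. For $n\ge k+1$,

$$E_0W^\alpha\le N^{1-\alpha}e^{-\alpha(1-\alpha)nm^2/2}\le e^{-cnm^2}.$$

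For (a), write $W=W'+W''$, where $W'$ contains the terms with $\ell_n(F)\le N'=\exp\{(k+\frac14)m^2/2\}$. A change of measure gives $E_0W''\le e^{-m^2/(128k)}$. Hence $E_0W'\to1$, and $\min(W'',e^m)\to0$ in every $\mathcal L^p$.

In the expansion of $E_0(W')^p$, the tuples with $p$ distinct members contribute at most $e^{np^2/m}$. Those with $l<p$ distinct members contribute at most $C_p(N'/N)^{p-l}e^{np^2/m}$, which tends to zero. So $\limsup E_0(W')^p\le1$ for every $p$. It follows that $W'\to1$ in $\mathcal L^2$, and then in every $\mathcal L^p$. □

**Proof of Theorem 3.1.** (1) *The Gaussian part.* Let $\theta^0=\sum\beta_j^0e_j$, where the $\beta_j^0$ are independent $N(0,\tau_j^2)$ and $\tau_j=2^{-qj}/(j+1)$. Then $E|\theta^0|_q^2<\infty$. Let $J_n$ be the largest $J$ with $2^{2qJ}\le n$, and put

$$\Gamma_n=\frac1n\sum_{j\le J_n}\frac{2^{j/2}\beta_j^0}{\tau_j^2},\qquad \Lambda_k=\Gamma_k-\Gamma_{k+1}.$$

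We write $\|\cdot\|_p$ for the $\mathcal L^p$ norm of a random variable. Direct calculation gives $\|\Gamma_n\|_2\le Cn^{-r/2}\log(2n)$. Also $\Lambda_k=\Gamma_k/(k+1)$, except along the geometrically growing sequence of $k$ with $J_{k+1}\ne J_k$. Therefore

$$\sum_k\|\Lambda_k\|_2<\infty. \tag{3}$$

(2) *The spikes.* We define $\theta^k=\theta^{k-1}+\xi_k$ recursively. Stage $k$ uses a number $\kappa>0$, integers $M\ge1$ and $m\ge J_{k+1}$, and a variable $\psi$ obtained by clipping $\Lambda_k$ to a bounded symmetric interval. These are chosen in step (4). Put

$$\delta_i=\frac{2^{-(m+i)/2}}{\kappa M}\quad(1\le i\le M),\qquad \delta=\sum_i\delta_i .$$

We shall always have $e^{-m}\le\delta\le\frac12$.

For each $l\ge1$ there is a unit vector supported on $\{2l,2l+1\}$ and orthogonal to $(a_{2l},a_{2l+1})$. Place the set $\mathcal F$ of Lemma 3.1 in the span of the first $m^9$ such vectors not used at earlier stages. Each $F\in\mathcal F$ is then orthogonal to all $e_j$ and to all earlier markers. Moreover $LF=0$, and $|F|_q=O(m^{1+9q})$ as $m\to\infty$.

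Using fresh randomness, take $F$ uniform on $\mathcal F$ and set

$$\xi_k=\begin{cases}0&\text{with probability }1-\delta,\\ \kappa\psi e_{m+i}+F&\text{with probability }\delta_i,\quad 1\le i\le M.\end{cases}$$

In the second case $L\xi_k=\psi/(M\delta_i)$.

Let $\mathbb E_k$ denote conditional expectation given $Y$ in the model $Y=\theta^k+n^{-1/2}\zeta$. Define

$$H_{n,k}=\mathbb E_k\big[L\theta^k+\Gamma_{\max(n,k+1)}\big].$$

Write $\|\cdot\|_{p,0}$ for the norm in $\mathcal L^p(P_0)$. We shall arrange that

$$\|H_{n,k}-H_{n,k-1}\|_{4,0}\le e^{-kn}\qquad\text{for all }n,k\ge1. \tag{4}$$

(3) *The effect of one spike.* Fix the earlier stages and write $\mathbb E=\mathbb E_{k-1}$. In this step and the next, $\|\cdot\|_p$ refers to the joint law in model $k-1$.

The law of $\theta^{k-1}$ dominates $2^{-k}$ times the law of $\theta^0$. Since $\theta^0$ is symmetric, the marginal density of $Y$ with respect to $P_0$ is at least $2^{-k}Ee^{-n|\theta^0|^2/2}\ge e^{-A_kn}$, where $A_k$ depends only on $k$ and $q$. Hence, for any variable $U$,

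$$\|\mathbb EU\|_{p,0}\le e^{A_kn}\|U\|_p . \tag{5}$$

Put

$$\rho_i=\frac{\ell_n(\theta^{k-1}+\kappa\psi e_{m+i})}{\ell_n(\theta^{k-1})},\qquad \bar\rho=\frac1M\sum_i\rho_i,\qquad \tilde\rho=\frac1\delta\sum_i\delta_i\rho_i .$$

In model $k-1$ we have $\rho_i=\exp(\sqrt n\,\kappa\psi Z_{m+i}-n\kappa^2\psi^2/2)$, with the $Z_j$ independent of $\psi$. So the $\mathcal L^p$ norms of $\bar\rho$, $\tilde\rho$ and $1/\tilde\rho$ are at most $e^{Cn}$, where $C$ depends only on $p$ and a bound for $\kappa|\psi|$. The variable $G=L\theta^{k-1}+\Gamma_{\max(n,k+1)}$ has all its moments bounded uniformly in $n$.

By orthogonality, a marker multiplies the likelihood by $\ell_n(F)$. Bayes' formula therefore gives

$$H_{n,k}=\frac{(1-\delta)\mathbb EG+W\,\mathbb E[\delta\tilde\rho G+\psi\bar\rho]}{1-\delta+\delta W\,\mathbb E\tilde\rho},\qquad H_{n,k-1}=\mathbb EG+1\{n\le k\}\,\mathbb E\Lambda_k .$$

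Thus

$$H_{n,k}-H_{n,k-1}=\tilde WU-1\{n\le k\}\,\mathbb E\Lambda_k, \tag{6}$$

where

$$U=\mathbb E\big[\psi\bar\rho+\delta(\tilde\rho-1)(G-\mathbb EG)\big],\qquad \tilde W=\frac{W}{1-\delta+\delta W\,\mathbb E\tilde\rho}\le\big(2+\mathbb E[1/\tilde\rho]\big)\min(W,e^m). \tag{7}$$

(4) *Choice of the parameters.* Let $\eta=\frac13\exp(-k^2-kA_k)$. Choose the clipping interval so that $\|\psi-\Lambda_k\|_4\le\eta$.

For version (i), put $s=1/(2q)$ and fix $\kappa$ with $\sqrt2\,\kappa^{-r}\|\Lambda_k\|_2^s<2^{-k}$. Given $\psi$, the $\rho_i$ are i.i.d. with mean one and bounded moments, and their law does not depend on $m$. So we can fix $M$ with $\|\psi(\bar\rho-1)\|_4\le\eta$ for all $n\le k$. As $m\to\infty$, $\delta$ has exact order $2^{-m/2}$.

For version (ii), take $M=1$ and fix $\delta=\min(\frac12,\|\Lambda_k\|_2)$. Then $\kappa=2^{-(m+1)/2}/\delta\to0$ as $m\to\infty$, so $\rho_1\to1$ in every $\mathcal L^p$ for each fixed $n$.

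In both versions $\kappa|\psi|$ stays bounded as $m\to\infty$, and eventually $e^{-m}\le\delta\le\frac12$.

Suppose first that $n\le k$. In both versions $\delta(\tilde\rho-1)\to0$ in every $\mathcal L^p$, and $\limsup_m\|\psi\bar\rho-\Lambda_k\|_4\le2\eta$. By (5) and Lemma 3.1(a), $\tilde W\to1$ in $P_0$-probability. By (5) and (7), $\tilde W$ and $U$ are bounded in every $\mathcal L^p(P_0)$. Hence the norm of (6) in $\mathcal L^4(P_0)$ has upper limit at most $2\eta e^{kA_k}<e^{-k^2}$.

For $n>k$, Hölder's inequality, (5), (7) and Lemma 3.1(b) give

$$\|\tilde WU\|_{4,0}\le\exp(Cn+m-cnm^2/12),$$

with $C$ independent of $n$ and $m$. So (4) holds for all $n$ once $m$ is large.

In version (i) we also take $m$ large enough that $\delta\le2^{-k}$ and

$$E|\xi_k|_q^s\le\sum_i\delta_i\big(\kappa2^{q(m+i+1)}\big)^sE|\psi|^s+\delta\max_{\mathcal F}|F|_q^s=\sqrt2\,\kappa^{-r}E|\psi|^s+o(1)\le2^{-k}. \tag{8}$$

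(5) *The prior.* In both versions the probabilities $\delta$ are summable over $k$. Almost surely only finitely many $\xi_k$ are nonzero, so $\theta^\infty=\theta^0+\sum\xi_k$ lies in $S_q$. Let $\Pi$ be its law. It dominates a positive multiple of the law of $\theta^0$, so $B_0(\Pi)=0$.

Since $E|L\xi_k|\le\|\Lambda_k\|_2$, the variable $D=|L\theta^0|+\sum|L\xi_k|$ is integrable by (3). Property (i) follows from (8) and the subadditivity of $|\cdot|_q^s$. In version (ii) we have $E(L\xi_k)^2\le C\|\Lambda_k\|_2$, and $E|L\xi_k\,L\xi_l|\le\|\Lambda_k\|_2\|\Lambda_l\|_2$ for $k\ne l$. Hence $ED^2<\infty$.

Fix $n$ and write $H_{n,k}$ and $\hat T_n$ as ratios by Bayes' formula. For $k\ge n$, their numerators differ in $\mathcal L^1(P_0)$ by at most $2E[D;\theta^k\ne\theta^\infty]+E|\Gamma_{k+1}|$. Their denominators differ by at most $2P(\theta^k\ne\theta^\infty)$. Hence $H_{n,k}\to\hat T_n$ in $P_0$-probability as $k\to\infty$.

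Now fix $B$ and an integer $K\ge B$. For $\theta\in S_q(B)$ we have $E_0\ell_n(\theta)^2\le e^{nB}$. By the Cauchy–Schwarz inequality and (4),

$$\big\{E_\theta(\hat T_n-H_{n,K})^2\big\}^{1/2}\le e^{nB/4}\sum_{k>K}e^{-kn}\le2e^{-n}. \tag{9}$$

(6) *The risk of $H_{n,K}$.* The fresh randomness at stages $1,\dots,K$ has finitely many outcomes. For $n>K$, $H_{n,K}$ is a convex combination of the posterior means of $L\theta^K+\Gamma_n$ given each outcome. It suffices to bound the risk of each of these. Fix an outcome. The markers are then constants and play no role.

Choose $d$ larger than every index $m+i$ used up to stage $K$. The coordinates of $\theta^K$ along $e_j$, $j\ge d$, are the $\beta_j^0$. They are independent of the first $d$ coordinates, which form a vector $\beta=\beta^0+\phi(\beta^0)\in\mathbb R^d$. Here $\phi$ is bounded and Lipschitz, and its $j$th component depends only on coordinates of index less than $j$. The map $\beta^0\mapsto\beta$ therefore preserves volume and has a Lipschitz inverse. So $\beta$ has a density $e^{-V}$, where $V$ is locally Lipschitz and $|\nabla V(\beta)|\le C(1+|\beta|)$.

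Let $X=(X_j)_{j<d}$. Integration by parts against the posterior density gives

$$E\big[\,n|\beta-X|^2+\langle\beta-X,\nabla V(\beta)\rangle\mid Y\big]=d .$$

Hence $E[|\beta-X|^2\mid Y]\le C(1+|X|^2)/n$ for large $n$. The first $d$ coordinates contribute at most $C(1+|\beta|)/n$ to $\Gamma_n$.

For $j\ge d$, the posterior mean of $\beta_j^0$ is $n\tau_j^2X_j/(1+n\tau_j^2)$. When $j\le J_n$, the term in $\Gamma_n$ cancels this shrinkage exactly. The posterior mean of $L\theta^K+\Gamma_n$ is thus

$$\sum_{j\le J_n}2^{j/2}X_j+\sum_{j>J_n}2^{j/2}\frac{n\tau_j^2}{1+n\tau_j^2}X_j+O\Big(\frac{1+|X|}{\sqrt n}\Big).$$

On $S_q(B)$ the linear part has bias at most $\sqrt B\sum_{j>J_n}2^{-\gamma j}=O(n^{-r/2})$. Its variance is at most $n^{-1}\sum_j2^j\min(1,n2^{-2qj})^2=O(n^{-r})$. The remainder has mean square $O(1/n)$. Together with (9), this proves the theorem. □

**Remark.** The two versions use different priors. We do not claim that (i) and (ii) can hold together.

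The next theorem shows that the exponent in (i) cannot be raised. It contains Theorem 3.2 of Li and Zhao, which reduces to centered Gaussian priors.

**Theorem 3.2.** *Let $\Pi$ be any prior on $S_q$ with $\int|\theta|_q^s\,d\Pi<\infty$ for some $s>1/(2q)$, and let $B>B_0=B_0(\Pi)$. Then*

$$\lim_{n\to\infty}n^r\,\mathcal R_n(\Pi,B)=\infty. \tag{10}$$

*Moreover, for each $c<C_q(B-B_0)^{1/(2q)}$,*

$$\mathcal R_n(\Pi,B)\ge c\,\Big(\frac{\log\log n}{n}\Big)^r \tag{11}$$

*for all $n\ge3$ outside a set $\mathcal N$ with $\sum_{n\in\mathcal N}1/(n\log n)<\infty$. In particular, (11) holds for infinitely many $n$.*

The proof uses two lemmas. Put $\omega^2(\epsilon,B)=2^{-r}C_qB^{1/(2q)}\epsilon^{2r}$.

**Lemma 3.2.** *Fix $B>0$ and let $\epsilon\to0$.*

(a) *Every random $h\in S_q(B)$ with $E|h|^2\le\epsilon^2$ satisfies $E(Lh)^2\le(1+o(1))\,\omega^2(\epsilon,B)$, uniformly in $h$.*

(b) *There is $h\in S_q(B)$ with $|h|\le\epsilon$ and $Lh\ge(1-o(1))\,\omega(\epsilon,B)$.*

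**Proof.** Let $g(x)=1/(1+x^{2q})$ and $I=\int_0^\infty g=\pi/(2q\sin\frac{\pi}{2q})$. Then $\int g^2=rI$ and $\int x^{2q}g^2=(1-r)I$. Since $\sum_{i\le m}a_i^2=m+O(1)$, partial summation gives $\sum a_i^2\phi(i/m)\sim m\int\phi$ for each of these three integrands $\phi$.

Take $m^{2q}=(2q-1)B/\epsilon^2$, so that $mI\epsilon^2/r=\omega^2(\epsilon,B)$. Part (a) follows from

$$(Lh)^2\le\Big(\sum_i a_i^2g(i/m)\Big)\big(|h|^2+m^{-2q}|h|_q^2\big).$$

For (b), the vector $h_i=\epsilon(mrI)^{-1/2}a_ig(i/m)$ has $|h|\sim\epsilon$, $|h|_q^2\to B$ and $Lh\sim\omega(\epsilon,B)$. Rescale it by a factor $1+o(1)$. □

The second lemma measures the superefficiency that a prior forces. Let $\mathbb P$ be the joint law of $\theta\sim\Pi$ and $Y$.

**Lemma 3.3.** *Let $\Pi$ be as in Theorem 3.2, and let $B,\delta>0$. There are a constant $C$ and a summable sequence $c_J\ge0$ such that, for all $n$ and $J\ge0$ with $t=\sqrt n\,2^{-qJ}\ge1$,*

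$$\mathbb P\big(\theta\in S_q(B),\ |\hat T_n-L\theta|>\delta2^{-\gamma J}\big)\le c_J+Ce^{-t^2}.$$

**Proof.** (1) Choose $\sigma$ with $1/(2q)<\sigma<\min(s,1)$. Then $(1-\sigma)q<\gamma$, so there is $\eta\in(0,\frac12)$ with $(1-\sigma)(q+\eta)<\gamma$. For $i\in\mathbb Z$ put $w(i)=2^{qi+\eta|i|}$. Using $\min(u,v)\le u^\sigma v^{1-\sigma}$, we have for all $R,x\ge0$

$$\sum_{i\le0}2^{-\gamma i}w(i)<\infty,\qquad \sum_{i>0}2^{-\gamma i}\min\{R,xw(i)\}\le CR^\sigma x^{1-\sigma}. \tag{12}$$

Let $\theta'$ be a draw from the posterior, independent of $\theta$ given $Y$, and use primes for its coordinates. The pair $(\theta',Y)$ has the same law as $(\theta,Y)$, so $Z'_j=\sqrt n(X_j-\beta'_j)$ is standard normal. Put

$$\Xi=\sup_j2^{-\eta|j-J|}|Z_j-Z'_j|,\qquad \Delta=2^{\gamma J}|L\theta'-L\theta|,\qquad R=\sqrt B+|\theta'|_q .$$

A union bound gives $\mathbb P(\Xi>x)\le Ce^{-x^2/8}$. Also

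$$|b'_j-b_j|\le w(j-J)\,\Xi/t,\qquad \Delta\le\sum_j2^{-\gamma(j-J)}|b'_j-b_j|. \tag{13}$$

If $\theta\in S_q(B)$, then $|b_j'-b_j|\le R$, and (12) gives $\Delta\le C(\Xi+R^\sigma\Xi^{1-\sigma})$. Since $R^\sigma\in\mathcal L^{s/\sigma}$, Hölder's inequality yields a constant $K\ge3$ such that

$$E[\Delta;\ \theta\in S_q(B),\ \Xi>Kt]\le Ce^{-t^2}. \tag{14}$$

(2) Fix $m\ge1$ with $K\sum_{i\le-m}2^{-\gamma i}w(i)\le\delta/4$, and put

$$x_J(b)=\sum_{j>J-m}2^{-\gamma(j-J)}|b_j| .$$

Young's convolution inequality gives $\sum_Jx_J(b)^2\le C\sum_jb_j^2$. By (13),

$$\Delta\le\delta/4+x_J(b)+x_J(b')\qquad\text{on }\{\Xi\le Kt\}. \tag{15}$$

Call $\theta'$ *$J$-close* if some $\tilde\theta\in S_q(B)$ satisfies $|b'_j-\tilde b_j|\le Kw(j-J)$ for all $j$. The $J$-close points form a closed set, because $S_q(B)$ is compact under coordinatewise convergence. Define

$$u_J(\theta')=\big(x_J(b')-\delta/4\big)_+\,1\{\theta'\text{ is }J\text{-close}\}.$$

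This function does not depend on $n$. If $\theta\in S_q(B)$ and $\Xi\le Kt$, then both $\theta$ and $\theta'$ are $J$-close, and (15) gives

$$(\Delta-3\delta/4)_+\le u_J(\theta)+u_J(\theta'). \tag{16}$$

(3) We claim that $\sum_Ju_J(\theta')\le C(1+R^\sigma)$ for every $\theta'\in S_q$. It suffices to bound the sum over $J\le N$ whenever $\theta'$ is $N$-close. Let $\tilde\theta$ be the corresponding point of $S_q(B)$. Then

$$u_J(\theta')\le x_J(\tilde b)^2/\delta+x_J(b'-\tilde b).$$

The first terms sum to at most $CB/\delta$. For the second terms, interchange the sums and use (12):

$$\sum_{J\le N}x_J(b'-\tilde b)\le C\sum_j2^{-\gamma(j-N)_+}\min\{R,Kw(j-N)\}\le C(1+R^\sigma).$$

This proves the claim. Hence $c_J=(8/\delta)\int u_J\,d\Pi$ is summable.

Finally, $\hat T_n-L\theta=E[L\theta'-L\theta\mid\theta,Y]$. By the inequalities of Jensen and Markov, the probability in the lemma is at most

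$$(4/\delta)\,E\big[(\Delta-3\delta/4)_+;\ \theta\in S_q(B)\big].$$

Now apply (14) and (16). □

**Proof of Theorem 3.2.** (1) Fix $0<B'<B-B_0$ and $0<\alpha<1$. By inner regularity there is a set $A$, compact in $|\cdot|_q$, with $\Pi(A)>0$ and $\max_A|\theta|_q^2<B-B'$.

Let $t=t_n\ge1$ satisfy $t/\sqrt n\to0$, and write $\omega=\omega(t/\sqrt n,B')$. By Lemma 3.2(b), choose $h\in S_q(B')$ with $|h|\le t/\sqrt n$ and $Lh\ge(1-o(1))\omega$. These vectors tend weakly to zero in $S_q$, so their Sobolev inner products with the points of $A$ tend to zero uniformly. Hence $A+h\subset S_q(B)$ for large $n$.

Let $J$ be the largest integer with $\sqrt n\,2^{-qJ}\ge t$. There is $\delta>0$, depending only on $\alpha$, $q$ and $B'$, such that $\delta2^{-\gamma J}\le\alpha\omega$. By Lemma 3.3, some $\theta\in A$ satisfies

$$P_\theta(\mathcal E)\le C(c_J+e^{-t^2}),\qquad \mathcal E=\{|\hat T_n-L\theta|>\alpha\omega\}.$$

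Under $P_{\theta+h}$, the log likelihood ratio against $P_\theta$ is $N(v/2,v)$ with $v=n|h|^2\le t^2$. It exceeds $(1+\alpha)t^2/2$ with probability at most $e^{-\alpha^2t^2/8}$. Hence

$$P_{\theta+h}(\mathcal E)\le e^{(1+\alpha)t^2/2}P_\theta(\mathcal E)+e^{-\alpha^2t^2/8}.$$

Off $\mathcal E$, the error at $\theta+h$ is at least $Lh-\alpha\omega$. Therefore

$$\mathcal R_n(\Pi,B)\ge(1-\alpha-o(1))^2\,\omega^2\Big[1-C(c_J+e^{-t^2})e^{(1+\alpha)t^2/2}-e^{-\alpha^2t^2/8}\Big], \tag{17}$$

where $C$ does not depend on $t$.

(2) Keep $t$ fixed and let $n\to\infty$. Then $c_J\to0$, so for large $t$ the bracket in (17) is eventually at least $\frac12$. Since $n^r\omega^2$ is a constant multiple of $t^{2r}$ and $t$ is arbitrary, (10) follows.

(3) Take $t^2=2(1-\alpha)\log\log n$. Then $J\asymp\log n$ and $e^{(1+\alpha)t^2/2}=(\log n)^{1-\alpha^2}$. Along those $n$ for which $c_J\le1/J$, the bracket tends to one, and

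$$\mathcal R_n(\Pi,B)\ge(1-o(1))(1-\alpha)^{2+r}C_q(B')^{1/(2q)}\Big(\frac{\log\log n}{n}\Big)^r .$$

The values of $n$ that share a given $J$ have $\sum1/n\le C$. So the sum of $1/(n\log n)$ over the remaining large $n$ is at most $C\sum_{J:\,c_J>1/J}1/J\le C\sum c_J<\infty$. Choosing $\alpha$ small and $B'$ close to $B-B_0$ gives (11). □

**Remark.** For a posterior median, (10) holds under every prior on $S_q$, with no moment condition. Indeed, (15) gives $\mathbb P(\Delta>\delta)\le Ce^{-t^2}+2\Pi(x_J(b)>\delta/4)$, and the last term tends to zero. If the median is farther than $\delta2^{-\gamma J}$ from $L\theta$, then $\Delta>\delta$ with conditional probability at least $\frac12$. So Lemma 3.3 holds for the median with $c_J\to0$, which is all that steps (1) and (2) require.

The rate and the constant in (11) are attained by a mixture of conjugate priors.

**Theorem 3.3.** *There is a prior $\Pi$ on the trigonometric polynomials, with $\Pi\{0\}>0$ and $\int|\theta|_q^2\,d\Pi<\infty$, such that for every $B>0$*

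$$\mathcal R_n(\Pi,B)\le(1+o(1))\,C_qB^{1/(2q)}\Big(\frac{\log\log n}{n}\Big)^r .$$

*Consequently (1) holds.*

**Proof.** (1) Let $d_j$ be the largest power of $2$ not exceeding $(\log(j+3))^{1/4}$. Split $I_j$ into $d_j$ consecutive intervals of equal length. Let $V_j$ be the $d_j$-dimensional space spanned by the restrictions of $a$ to these intervals. Write $v_j$ and $y_j=v_j+n^{-1/2}z_j$ for the projections of $\theta$ and $Y$ on $V_j$. We have $e_j\in V_j$, and two indices in the same interval have ratio at most $1+1/d_j$. Hence

$$Lv_j=2^{j/2}\beta_j,\qquad |v_j|_q^2\le(1+1/d_j)^{2q}\sum_{i\in I_j}i^{2q}\theta_i^2. \tag{18}$$

For $k\ge0$ define the window $D_k=\{j\ge0:|j-k|\le d_k\}$. Select the windows independently, with probabilities $p_k=1/\{(k+3)\log^2(k+3)\}$, and let $\mathcal J$ be the union of those selected. Given $\mathcal J$, let $\theta$ be the sum over $j\in\mathcal J$ of independent $N(0,2^{-2qj}\mathrm{Id})$ vectors in $V_j$.

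The set $\mathcal J$ is finite almost surely and is empty with positive probability. Also $E|\theta|_q^2\le C\sum p_kd_k^2<\infty$.

(2) Put $\lambda_j=n/(n+2^{2qj})$. The posterior of $\mathcal J$ is its prior reweighted by

$$\Phi(\mathcal J)=\prod_{j\in\mathcal J}(1-\lambda_j)^{d_j/2}\exp(n\lambda_j|y_j|^2/2).$$

Let $Q_k=n\sum_{j\in D_k\setminus\mathcal J}\lambda_j|y_j|^2$. Then

$$\Phi(\mathcal J)\,e^{Q_k/2}\le\Phi(\mathcal J\cup D_k)\prod_{j\in D_k}(1-\lambda_j)^{-d_j/2}.$$

The prior law of $\mathcal J\cup D_k$ is the law of $\mathcal J$ given that window $k$ is selected. So the prior mean of $\Phi(\mathcal J\cup D_k)$ is at most $1/p_k$ times that of $\Phi(\mathcal J)$. By Jensen's inequality,

$$E[Q_k\mid Y]\le2\log(1/p_k)+\sum_{j\in D_k}d_j\log(1+n2^{-2qj}).$$

Write $\nu=\log\log n$. Let $J$ be the largest integer with $2^{2qJ}\le n/\nu$, and put $d=d_J$. Then $\log J=\nu+O(1)$ and $d\asymp\nu^{1/4}$. For $k\le J$ the last sum is at most $Cd^2(\log\nu+d+J-k)$. Therefore

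$$E[Q_J\mid Y]\le(2+o(1))\nu,\qquad E[Q_j\mid Y]\le C\nu(J-j)\quad(j<J). \tag{19}$$

These bounds do not depend on $Y$.

(3) The Bayes estimator is

$$\hat T_n=\sum_j\lambda_j2^{j/2}X_j-E\Big[\sum_{j\notin\mathcal J}\lambda_j2^{j/2}X_j\ \Big|\ Y\Big]. \tag{20}$$

From now on $\theta\in S_q(B)$ is the true parameter. We may discard terms whose $\mathcal L^2(P_\theta)$ norm is $o(2^{-\gamma J})$ uniformly in $\theta$, since $2^{-\gamma J}\asymp(\nu/n)^{r/2}$.

Both $\sum(1-\lambda_j)2^{-\gamma j}$ and $n^{-1/2}\sum\lambda_j2^{j/2}$ are $O(n^{-r/2})$. So the first sum in (20) may be replaced by $L\theta$. For the same reason, $X_j$ may be replaced by $\beta_j$ in any part of the second sum. We split that sum into three parts.

The indices $j>J+d$ contribute at most $\sqrt B\sum_{j>J+d}2^{-\gamma j}=o(2^{-\gamma J})$.

If $j\notin\mathcal J$, then $\lambda_j|X_j|\le(Q_j/n)^{1/2}$. By (19), the indices $j<J-d$ contribute at most

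$$C(\nu/n)^{1/2}\sum_{j<J-d}2^{j/2}(J-j)^{1/2}=o(2^{-\gamma J}).$$

The remaining indices contribute $E[Lh\mid Y]$, where $h=\sum_{j\in D_J\setminus\mathcal J}\lambda_jv_j$ and the $v_j$ belong to the true parameter. By (18), $|h|_q^2\le(1+o(1))B$. Also

$$\sqrt n\,|h|\le Q_J^{1/2}+\Big(\sum_{j\in D_J}|z_j|^2\Big)^{1/2},$$

and the last sum has mean $O(d^2)=o(\nu)$. Averaging over $Y\sim P_\theta$ and over the posterior of $\mathcal J$, we obtain $E|h|^2\le(2+o(1))\nu/n$. Jensen's inequality and Lemma 3.2(a) bound the mean square of this part by $(1+o(1))\,\omega^2(\sqrt{2\nu/n},B)$, which is the stated quantity. □

We finally return to Gaussian priors, with arbitrary mean and covariance. Their loss is much larger than that in Theorem 3.3.

**Theorem 3.4.** *Let $B>0$ and let $u_n$ be positive and nonincreasing. There is a Gaussian prior on $S_q$ with $\mathcal R_n(\Pi,B)=O(u_n)$ if and only if*

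$$\sum_n n^{-2}u_n^{-1/r}<\infty .$$

*In particular, the rate $((\log n)^\alpha/n)^r$ is attainable if and only if $\alpha>1$.*

**Proof.** (1) Under a Gaussian prior, $\hat T_n=\langle w,Y\rangle+\text{const}$, where $w\in\ell_2$ does not depend on the prior mean. Since the ball is symmetric,

$$\mathcal R_n\ge\sup_{\theta\in S_q(B)}(\langle w,\theta\rangle-L\theta)^2 .$$

Suppose that $\mathcal R_n\le c2^{-2\gamma j}$, where $c=4^{-q-1}B$. Taking $\theta=\sqrt B\,2^{-q(j+1)}e_j$ gives $\langle w,e_j\rangle\ge2^{j/2}/2$. So the Bayes risk of the centered prior is at least $|w|^2/n\ge2^j/(4n)$.

That Bayes risk cannot exceed the average risk of $\sum_{i\le j-4}2^{i/2}X_i$. This is at most $2^j/(8n)+2^{-2\gamma j}s_j$, where, under the centered prior,

$$s_j=E\Big(\sum_{i>j-4}2^{-\gamma(i-j)}b_i\Big)^2,\qquad \sum_js_j\le CE|\theta|_q^2<\infty$$

by Young's inequality. Thus $\mathcal R_n\le c2^{-2\gamma j}$ implies $2^{2qj}\le8ns_j$. Since

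$$\mathcal R_n^{-1/r}\le C+C\sum_j2^{2qj}1\{\mathcal R_n\le c2^{-2\gamma j}\},$$

we obtain

$$\sum_nn^{-2}\mathcal R_n^{-1/r}\le C+C\sum_j2^{2qj}\sum_{n:\,8ns_j\ge2^{2qj}}n^{-2}\le C+C\sum_js_j<\infty .$$

This proves necessity.

(2) Conversely, put $N_n=\max(u_n^{-1/r},\sqrt n)$. This sequence is nondecreasing and $\sum N_n/n^2<\infty$, so $N_n=O(n)$. Let $n_j=\min\{n:N_n\ge2^{2qj}\}$. Then

$$\sum_j2^{2qj}/n_j\le\sum_j2^{2qj}\sum_{n\ge n_j}n^{-2}\le C\sum_nN_n/n^2<\infty .$$

Let $\theta=\sum\beta_je_j$ with independent $\beta_j\sim N(0,\tau_j^2)$, where $\tau_j^2=\sum_{i\ge j}2^{q(i-j)}/n_i$. Interchanging the sums shows that $\sum2^{2qj}\tau_j^2<\infty$. So the prior is supported on $S_q$, and $\hat T_n$ has variance at most $n^{-1}\sum2^j\min(1,n\tau_j^2)^2=O(n^{-r})$.

Let $J$ be the largest integer with $n_J\le n$. For $j\le J$ we have $n\tau_j^2\ge2^{q(J-j)}$. The bias on $S_q(B)$ is therefore at most

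$$\sqrt B\sum_j\frac{2^{-\gamma j}}{1+n\tau_j^2}\le C2^{-\gamma J}\le CN_n^{-r/2}.$$

Hence $\mathcal R_n=O(N_n^{-r})=O(u_n)$. □

## References

Arbel, J., Gayraud, G., Rousseau, J., 2013. Bayesian optimal adaptive estimation using a sieve prior. Scand. J. Statist. 40, 549–570.

Babenko, A., Belitser, E., 2009. On the posterior pointwise convergence rate of a Gaussian signal under a conjugate prior. Statist. Probab. Lett. 79, 670–675.

Brown, L.D., Low, M.G., 1996. A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24, 2524–2535.

Cai, T.T., Low, M.G., 2005. Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. Ann. Statist. 33, 184–213.

Donoho, D.L., Low, M.G., 1992. Renormalization exponents and optimal pointwise rates of convergence. Ann. Statist. 20, 944–970.

Duchi, J.C., Haque, S., 2024. An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

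Hoffmann, M., Rousseau, J., Schmidt-Hieber, J., 2015. On adaptive posterior concentration rates. Ann. Statist. 43, 2259–2295.

Knapik, B.T., van der Vaart, A.W., van Zanten, J.H., 2011. Bayesian inverse problems with Gaussian priors. Ann. Statist. 39, 2626–2657.

Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454–466.

Li, X., Zhao, L.H., 2002. Bayesian nonparametric point estimation under a conjugate prior. Statist. Probab. Lett. 58, 23–30.

Niles-Weed, J., Zadik, I., 2020. The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.

Tsybakov, A.B., 1998. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. Ann. Statist. 26, 2420–2469.

Zhao, L.H., 2000. Bayesian aspects of some nonparametric problems. Ann. Statist. 28, 532–552.
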